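\documentclass[aps,prb,preprint,eqsecnum]{revtex4-2}
\usepackage{amsmath}

\begin{document}

\title{Short derivation of the Poisson kernel\\ for a chaotic cavity with a
Lorentzian Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Brouwer's theorem on the scattering matrix $S$ of a
chaotic cavity with non-ideal leads. Let the $M\times M$ Hamiltonian belong to
the Lorentzian ensemble with symmetry index $\beta=1$, $2$, or $4$, and let it
be coupled to $N\le M$ channels by a fixed matrix of rank $N$. The theorem
states that, at any energy,
$P(S)\propto|\det(1-\bar S^\dagger S)|^{-(\beta N+2-\beta)}$, where $\bar S$ is
the ensemble average. We remove the $M-N$ states that do not couple to the leads
by a symmetry argument known from the theory of ideal leads. The Poisson kernel
then appears, together with its normalization, as the ratio of two Lorentzian
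densities. No matrix integral is evaluated, no eigenvalue distribution is used,
and the only nonlinear Jacobian is that of the Cayley transform.
\end{abstract}

\maketitle

\section{Introduction}

Transport through a chaotic quantum dot has two random-matrix
descriptions.\cite{Beenakker,FyodorovSavin} In the first, a random $M\times M$
Hamiltonian $H$ is coupled to $N$ scattering channels by a fixed matrix
$W$.\cite{VWZ} In the second, one postulates a distribution for the $N\times N$
scattering matrix $S$. For ideal leads this is Dyson's circular
ensemble.\cite{Dyson} For non-ideal leads it is the Poisson
kernel,\cite{Hua,MPS} whose density with respect to the circular ensemble is
\begin{equation}
  P(S)=\frac{\det(1-\bar S^\dagger\bar S)^{p/2}}
            {|\det(1-\bar S^\dagger S)|^{p}},
  \qquad p=\beta N+2-\beta .
  \label{poisson}
\end{equation}
Here $\beta\in\{1,2,4\}$ labels the symmetry class.

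Brouwer\cite{Brouwer} proved that the two descriptions coincide if $H$ is taken
from the Lorentzian ensemble, with width $\lambda>0$ and center $\varepsilon$.
For any $M\ge N$, any $W$ of rank $N$, and any Fermi energy $E$, the scattering
matrix has the distribution (\ref{poisson}), with average
\begin{equation}
  \bar S=\frac{\lambda-i(E-\varepsilon)-\pi W^\dagger W}
              {\lambda-i(E-\varepsilon)+\pi W^\dagger W}.
  \label{mean}
\end{equation}
His proof has four steps. The Lorentzian family is closed under inversion, as
one sees from the joint distribution of the eigenvalues. It is closed under
taking submatrices, by an induction in which two integrals of Hua\cite{Hua} are
evaluated for each deleted row. A change of variables in the eigenvalue
distribution then gives Eq.~(\ref{poisson}) for one special coupling. Finally, a
matrix M\"obius transformation leads to arbitrary coupling. Its Jacobian is
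quoted from Refs.~\onlinecite{Hua,FriedmanMello} and has to be combined with the
Poisson kernel of the third step.

For ideal leads there is a shortcut. Brouwer, Frahm, and Beenakker,\cite{BFB}
using the stub model of Ref.~\onlinecite{BrouwerButtiker}, expressed $S$ through
the blocks of an $M\times M$ matrix from the circular ensemble, and read off the
unitary invariance of $S$. Their formula agrees with the Hamiltonian approach at
the center of the spectrum, and at other energies for $M\to\infty$. The same
invariance argument was given by Neretin\cite{Neretin} for the Haar measure of
the classical groups. The passage to non-ideal leads, however, is still made
with the M\"obius Jacobian.\cite{FyodorovSavin} A different method, based on
ratios of characteristic polynomials, covers many other ensembles of
Hamiltonians, for $\beta=2$, equivalent channels, and $M\to\infty$.\cite{FKN}

In this paper we prove the full theorem by applying a single fact three times:
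the Cayley transform maps the Lorentzian ensemble onto the circular ensemble.
The first two applications show that the effective Hamiltonian of the $N$
coupled states is Lorentzian. (Such a reduction was previously deduced from the
two closure properties.\cite{Brouwer,AbboutMei}) Here we borrow the invariance
argument of Refs.~\onlinecite{BFB,Neretin}, but apply it to the effective
Hamiltonian instead of to $S$. In this form it is exact at every energy and does
not involve the coupling strengths. The third application gives
Eq.~(\ref{poisson}) for all couplings at once, as a ratio of two Lorentzian
densities. Behind this step lies the classical correspondence between the
Poisson kernels of the matrix half-plane and the matrix disk,\cite{Koranyi} of
which we need only a one-line identity. Hua's integrals, the induction, the
eigenvalue distributions, and the M\"obius Jacobian all drop out. The only
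result on random matrices that the proof takes from the literature is the
uniqueness of the invariant measure that defines the circular ensemble.

Section~\ref{sec:ham} expresses $S$ through the effective Hamiltonian.
Section~\ref{sec:lor} relates the Lorentzian and circular ensembles, and
Sec.~\ref{sec:main} contains the proof of the theorem. Tunnel barriers are
treated as a corollary in Sec.~\ref{sec:barrier}, and Sec.~\ref{sec:concl} is a
summary.

\section{Effective Hamiltonian}\label{sec:ham}

Let $\mathcal H_n$ and $\mathcal U_n$ be the sets of hermitian and of unitary
$n\times n$ matrices that are symmetric ($\beta=1$), unrestricted ($\beta=2$),
or self-dual ($\beta=4$). A matrix in $\mathcal H_n$ thus has real, complex, or
real quaternion elements. For $\beta=4$ we represent each quaternion by a
complex $2\times2$ block, and $|\det A|$ denotes the square root of the modulus
of the complex determinant. The same convention holds for $\det A$ if $A$ is
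positive definite. Vectors are complex for all $\beta$. The Cayley transform
\begin{equation}
  C(X)=\frac{X+i}{X-i}=1+\frac{2i}{X-i},\qquad
  C^{-1}(U)=-i\,\frac{1+U}{1-U},
  \label{cayley}
\end{equation}
maps $\mathcal H_n$ one-to-one onto the matrices in $\mathcal U_n$ that have no
eigenvalue $1$.

The scattering matrix of a cavity with Hamiltonian $H\in\mathcal H_M$
is\cite{VWZ}
\begin{equation}
  S=1-2\pi i\,W^\dagger(E-H+i\pi WW^\dagger)^{-1}W,
  \label{S}
\end{equation}
where the $M\times N$ matrix $W$ is real, complex, or real quaternion. We assume
that $W$ has rank $N$, as is implicit in Ref.~\onlinecite{Brouwer}. (Otherwise
$S=1$ on the kernel of $W$, and the theorem applies to the remaining channels.)

Put $\gamma=(\pi W^\dagger W)^{1/2}$. The columns of $\sqrt\pi\,W\gamma^{-1}$
are orthonormal, so an orthogonal, unitary, or symplectic change of basis in the
cavity makes $\sqrt\pi\,W=\binom{\gamma}{0}$. In this basis we split $H$ into
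blocks of sizes $N$ and $M-N$, and define the effective
Hamiltonian\cite{Feshbach}
\begin{equation}
  h=H_{11}+H_{12}(E-H_{22})^{-1}H_{21}\in\mathcal H_N .
  \label{h}
\end{equation}
The inverse exists for almost every $H$. If $M=N$, then $h=H$. By the Schur
complement formula, the upper left block of the inverse in Eq.~(\ref{S}) is
$(E-h+i\gamma^2)^{-1}$. Hence $S=1-2i\gamma(E-h+i\gamma^2)^{-1}\gamma$, or
\begin{equation}
  S=C(X),\qquad X=\gamma^{-1}(h-E)\gamma^{-1}.
  \label{SX}
\end{equation}

\section{Lorentzian and circular ensembles}\label{sec:lor}

Write $p_n=\beta n+2-\beta$, so that $p=p_N$. The Lorentzian ensemble on
$\mathcal H_n$ has density
\begin{equation}
  P(H)\propto\det[\lambda^2+(H-\varepsilon)^2]^{-p_n/2}
  =|\det(H-\varepsilon-i\lambda)|^{-p_n}
  \label{lorentz}
\end{equation}
with respect to the Lebesgue measure $dH$. It is not affected by the change of
basis made in Sec.~\ref{sec:ham}. We call it standard if $\lambda=1$ and
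$\varepsilon=0$.

The circular ensemble $\mu_n$ is the unique probability measure on
$\mathcal U_n$ that is invariant under all transformations
\begin{equation}
  U\to VUV',
  \label{inv}
\end{equation}
where $V$ and $V'$ are unitary, and $V'$ is the transpose of $V$ for $\beta=1$
and its dual for $\beta=4$.\cite{Dyson} (It is unique because these
transformations form a compact group that acts transitively.) Multiplication by
a phase factor is a special case of Eq.~(\ref{inv}).

We use two well-known changes of variables.\cite{Hua} Each is proved in a few
lines in the appendix.

\medskip\noindent
{\bf Property A:} If $R\in\mathcal H_n$ is positive definite, the linear map
$X\to RXR$ of $\mathcal H_n$ has determinant $(\det R)^{p_n}$.

\medskip\noindent
{\bf Property B:} A random matrix $X\in\mathcal H_n$ is standard Lorentzian if
and only if $U=C(X)$ is circular. That is, with a constant $c_n$,
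\begin{equation}
  d\mu_n(U)=c_n\,|\det(X-i)|^{-p_n}\,dX .
  \label{B}
\end{equation}

\medskip
Property B is also the reason why the Lorentzian ensemble has the level
statistics of the Gaussian ensemble. We recall Brouwer's argument, although the
proof below does not depend on it. The levels $E_j$ of $H$ correspond to the
eigenphases $\phi_j=2\arctan[(E_j-\varepsilon)/\lambda]$ of the circular matrix
$-C[(H-\varepsilon)/\lambda]^\dagger$. The unfolded variables
$\xi_j=M(E_j-\varepsilon)/\pi\lambda$ and $\eta_j=M\phi_j/2\pi$ are therefore
related by $\eta=(M/\pi)\arctan(\pi\xi/M)$. As $M\to\infty$ one has
$\eta\to\xi$ and $d\eta/d\xi\to1$, uniformly on bounded intervals. The unfolded
cluster functions of the circular ensemble converge, uniformly on bounded sets,
to the same limits as those of the Gaussian ensemble at the band
center.\cite{Mehta} So do, therefore, those of the Lorentzian ensemble.

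\section{Distribution of the scattering matrix}\label{sec:main}

We now prove the following statement.

\medskip\noindent
{\bf Theorem} (Brouwer\cite{Brouwer}){\bf :} Let $\beta\in\{1,2,4\}$ and
$M\ge N$. Let $H\in\mathcal H_M$ have the distribution (\ref{lorentz}), let $W$
be fixed and of rank $N$, and let $E$ be real. Then the scattering matrix
(\ref{S}) has the density (\ref{poisson}) with respect to $\mu_N$, where
$\bar S$ is the matrix (\ref{mean}). Moreover, $\bar S$ is the ensemble average
of $S$.

\medskip
The substitution $H\to(H-\varepsilon)/\lambda$, $E\to(E-\varepsilon)/\lambda$,
$W\to W/\sqrt\lambda$ leaves $S$ unchanged and reduces the theorem to the case
$\lambda=1$, $\varepsilon=0$, which we assume from now on. Equation~(\ref{mean})
then reads $\bar S=(1-iE-\gamma^2)/(1-iE+\gamma^2)$.

\subsection{Elimination of the uncoupled states}

We first show that $h$ is standard Lorentzian. By property B the matrix $U=C(H)$
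is circular, and it suffices to show that $u=C(h)$ is circular.

For any vector $x$, put $y=(E-H_{22})^{-1}H_{21}x$. Then Eq.~(\ref{h}) gives
\begin{equation}
  (H\pm i)\binom{x}{y}=\binom{(h\pm i)x}{(E\pm i)y}.
\end{equation}
The matrix $U$ maps the vector with the lower sign to the vector with the upper
sign. Since $a=(h-i)x$ is arbitrary, for every vector $a$ there is a vector $b$
such that
\begin{equation}
  U\binom{a}{b}=\binom{ua}{\omega b},\qquad \omega=\frac{E+i}{E-i}.
  \label{loop}
\end{equation}
This property determines $u$ from $U$. Indeed, the difference of two such
relations with the same $a$ has the form $U\binom{0}{b}=\binom{c}{\omega b}$,
and then $c=0$ because $U$ is unitary and $|\omega|=1$.

Now take $V$ and $V'$ as in Eq.~(\ref{inv}), of size $N$. The property
(\ref{loop}) is preserved by the simultaneous replacement
\begin{equation}
  U\to\begin{pmatrix}V&0\\0&1\end{pmatrix}U
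      \begin{pmatrix}V'&0\\0&1\end{pmatrix},
  \qquad u\to VuV',
\end{equation}
as one sees by applying it to the vector $V'a$. The distribution of $U$ does not
change under this replacement, so neither does that of $u$. Hence $u$ is
circular.

\subsection{Ratio of two Lorentzians}

By Eq.~(\ref{SX}) we have $h-i=\gamma(X-Z)\gamma$, with $Z=(i-E)\gamma^{-2}$,
and $dh=(\det\gamma)^p\,dX$ by property A. Since $h$ is standard Lorentzian, $X$
has the distribution
\begin{equation}
  c_N\,(\det\gamma)^{-p}\,|\det(X-Z)|^{-p}\,dX .
\end{equation}
The density of $S=C(X)$ with respect to $\mu_N$ is this expression divided by
Eq.~(\ref{B}),
\begin{equation}
  P(S)=(\det\gamma)^{-p}\,\bigl|\det[(X-Z)(X-i)^{-1}]\bigr|^{-p}.
  \label{ratio}
\end{equation}
Because $(X-i)^{-1}=(S-1)/2i$ and $\bar S^\dagger=(Z-i)/(Z+i)$, the matrix in
square brackets is
\begin{equation}
  1+(i-Z)\,\frac{S-1}{2i}=\frac{Z+i}{2i}\,(1-\bar S^\dagger S).
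  \label{affine}
\end{equation}
Thus $P(S)\propto|\det(1-\bar S^\dagger S)|^{-p}$. The prefactor is
$|\det[\gamma(Z+i)/2]|^{-p}$. It equals the numerator of Eq.~(\ref{poisson}),
since $1-\bar S^\dagger\bar S=4\gamma^{-2}[(Z+i)(Z+i)^\dagger]^{-1}$.

\subsection{Average scattering matrix}

It remains to check that $\bar S$ is the average of $S$. As
usual,\cite{Hua,MPS} this follows from analyticity. Let $S(\zeta)$ be given by
Eq.~(\ref{SX}) with $h=-i(1+\zeta u)/(1-\zeta u)$. Then $S(1)=S$ and
$S(0)=\bar S$. For $|\zeta|<1$ the imaginary part $(h-h^\dagger)/2i$ is negative
definite. The same then holds for $X$, so that $\|(X-i)^{-1}\|\le1$. The
rational function $S(\zeta)$ is therefore bounded in the unit disk, and its mean
over the unit circle is $S(0)$. For $|\zeta|=1$ the matrix $\zeta u$ has the
same distribution as $u$. Averaging over both $u$ and $\zeta$, we find
$\langle S\rangle=\bar S$. This completes the proof.

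A background scattering matrix, as included in Ref.~\onlinecite{Brouwer},
amounts to a fixed transformation $S\to VSV'$ of the form (\ref{inv}). This
preserves $\mu_N$, and it preserves both determinants in Eq.~(\ref{poisson}) if
$\bar S\to V\bar SV'$. The result is the Poisson kernel with average
$V\bar SV'$.

\section{Leads with tunnel barriers}\label{sec:barrier}

The M\"obius Jacobian, which is an input in Ref.~\onlinecite{Brouwer}, can now
be obtained as a corollary. Let a cavity with circular scattering matrix $S_0$
be placed behind a barrier with a fixed scattering matrix in $\mathcal U_{2N}$.
We denote the reflection blocks of the barrier by $r,r'$ and its transmission
blocks by $t,t'$, and assume that $t$ is invertible. The combined system has
\begin{equation}
  S=r+t'S_0(1-r'S_0)^{-1}t .
  \label{series}
\end{equation}
The polar decomposition\cite{MPK,Beenakker} states that
\begin{equation}
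  \begin{pmatrix}r&t'\\t&r'\end{pmatrix}=
  \begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}
  \begin{pmatrix}\rho&\tau\\\tau&-\rho\end{pmatrix}
  \begin{pmatrix}V_1'&0\\0&V_2'\end{pmatrix},
\end{equation}
where each pair $V_j,V_j'$ is as in Eq.~(\ref{inv}), $\rho$ is diagonal with
elements in $(-1,1)$, and $\tau=(1-\rho^2)^{1/2}$. In terms of the circular
matrix $u=V_2'S_0V_2$, Eq.~(\ref{series}) becomes $S=V_1\tilde SV_1'$, with
\begin{equation}
  \tilde S=\rho+\tau u(1+\rho u)^{-1}\tau
          =\tau^{-1}(u+\rho)(1+\rho u)^{-1}\tau .
\end{equation}
Put $h=C^{-1}(u)$ and $\gamma^2=(1-\rho)/(1+\rho)$, so that
$\tau=2\gamma/(1+\gamma^2)$. Then
\begin{equation}
  \begin{aligned}
  (h+i\gamma^2)(u-1)&=i(1+\gamma^2)(u+\rho),\\
  (h-i\gamma^2)(u-1)&=i(1+\gamma^2)(1+\rho u),
  \end{aligned}
\end{equation}
and hence $\tilde S=C(\gamma^{-1}h\gamma^{-1})$. This is Eq.~(\ref{SX}) at
$E=0$, with $h$ standard Lorentzian. By the theorem, $\tilde S$ follows the
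Poisson kernel with average $\rho$. Consequently $S$ follows the Poisson kernel
with average $V_1\rho V_1'=r$.

\section{Conclusion}\label{sec:concl}

We have derived the Poisson kernel from the Lorentzian ensemble for
$\beta=1,2,4$, every $M\ge N$, every energy, and every coupling matrix of rank
$N$. The dimension $M$ disappears from the result by symmetry. The coupling
strengths enter only through the affine change of variables
$h=E+\gamma X\gamma$, and the Poisson kernel is the factor by which this change
multiplies the Lorentzian density.

The connection with a disordered metal particle is the same as in
Ref.~\onlinecite{Brouwer}. It rests on the agreement of the cluster functions
for $M\to\infty$ and on the non-linear $\sigma$-model.\cite{Efetov,VWZ} We have
not proved a limit theorem for $P(S)$ in ensembles other than the Lorentzian
one; for that question see Ref.~\onlinecite{FKN}.

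\appendix*
\section{Proof of properties A and B}

For property A we may take $R=\mathrm{diag}(R_1,\ldots,R_n)$, after an
orthogonal, unitary, or symplectic change of basis. The map then multiplies the
real number $X_{jj}$ by $R_j^2$, and each of the $\beta$ real components of
$X_{jk}$ ($j<k$) by $R_jR_k$. In the product of these factors each $R_j$ occurs
to the power $2+\beta(n-1)=p_n$.

For property B, note that the transformations (\ref{inv}) preserve the metric
$\mathrm{tr}\,\delta U^\dagger\delta U$ on $\mathcal U_n$. By uniqueness,
$\mu_n$ is the normalized volume of this metric. Differentiation of
Eq.~(\ref{cayley}) gives $\delta U=-2i(X-i)^{-1}\delta X\,(X-i)^{-1}$, so that
\begin{equation}
  \mathrm{tr}\,\delta U^\dagger\delta U=4\,\mathrm{tr}\,(R\,\delta X\,R)^2,
  \qquad R=(1+X^2)^{-1/2}.
\end{equation}
By property A the volume element is a constant times
$(\det R)^{p_n}dX=|\det(X-i)|^{-p_n}dX$, which is Eq.~(\ref{B}). The matrices
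outside the range of $C$ have measure zero, because $\mu_n$ is invariant under
$U\to e^{i\theta}U$, and for each $U$ only finitely many phase factors give
$e^{i\theta}U$ an eigenvalue $1$.

\end{document}
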